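\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calQ}{{\cal Q}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}

\begin{document}
\title{On the Price of Sending the Key Instead of the Plaintext:\\
Error Exponents of the Shannon Cipher System\\ with a Noisy Key Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Merhav's version of the Shannon cipher system, the key reaches the receiver over a secure but noisy channel. In terms of rates, sending a key over this channel is as good as sending the plaintext itself. We ask whether it is also as reliable. For finite--alphabet memoryless sources and channels, we bound the excess--distortion exponent under constraints on the cryptogram rate and the maximal leakage. The bounds meet when the required key rate exceeds the cutoff rate of the channel. In that range, the exponent of lossless, perfectly secret encryption with an unrestricted cryptogram is exactly Gallager's joint source--channel exponent. At all rates, such encryption attains at least half the exponent of direct transmission, and the constant one half is sharp. For lossless reconstruction with noiseless feedback, we determine the exponent with no cutoff--rate restriction (one boundary case is excluded), and show that adapting the channel inputs to the feedback does not improve it.
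\end{abstract}

\section{Introduction}

In the cipher system of Shannon \cite{Shannon49}, and in its lossy extension by Yamamoto \cite{Yamamoto97}, both parties hold the same key. Merhav \cite{Merhav06} studied a system in which the key must first cross a secure, noisy channel of capacity $C$, used $\lambda$ times per source symbol, while the cryptogram is public and noiseless. He proved that full equivocation is attainable at distortion $D$ if and only if $R(D)\le\lambda C$. This is also the condition for sending the plaintext directly over the secure channel. Thus, as far as rates are concerned, the secure channel may be used before the plaintext exists, at no cost.

In this paper we ask whether there is a cost in reliability. Can the error probability of the cipher decay as fast as that of direct transmission?

To see what the answer might be, consider lossless reconstruction with perfect secrecy. The scheme of \cite{Merhav06} decodes the key from the channel output alone, so it has the exponent of separate source and channel coding. Direct transmission can do better. Gallager \cite[Problem 5.16]{Gallager68} obtained the exponent
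\begin{equation}
\label{gal}
\max_{0\le\rho\le1}[\lambda E_0(\rho)-E_s(\rho)],
\end{equation}
where $E_0$ and $E_s$ are his channel and source functions. Csisz\'ar \cite{Csiszar80} improved on it by letting the composition of the codeword depend on the type of the source vector. This replaces $E_0$ by its concave hull \cite{ZAC06}. A key encoder cannot make such a choice, because it does not see the source. One might nevertheless expect the cryptogram to make up for this. Given the cryptogram, the channel input does depend on the plaintext, and the cipher becomes an ordinary source--channel code.

We show that in general no cryptogram, however long, makes up for it. Our results, for finite--alphabet memoryless sources and channels, are the following.

\begin{itemize}
\item[(i)] We bound the excess--distortion exponent from both sides, for given cryptogram rate and maximal leakage (Theorem 1). The bounds agree when the key rate needed per channel use exceeds the cutoff rate $E_0(1)$. In that range, for lossless reconstruction with perfect secrecy and an unrestricted cryptogram, the exponent is exactly (\ref{gal}). The optimal decoder uses the cryptogram as side information about the key, an idea that was raised in \cite{Merhav06} and shown there to give no gain in rate.
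\item[(ii)] In the same lossless setting, but at all rates, the exponent of the cipher is at least half that of direct transmission, and the ratio can be arbitrarily close to one half (Theorem 2).
\item[(iii)] With noiseless feedback and lossless reconstruction, we find the exact exponent without any cutoff--rate restriction, apart from one boundary case (Theorem 3). It is expressed by R\'enyi entropies of the channel output, and i.i.d.\ inputs attain it.
\end{itemize}

The closest earlier work concerns ordinary source--channel coding. Tauste Campo {\it et al.}\ \cite{Tauste14} proved that (\ref{gal}) is tight for the average over Gallager's random ensemble. The converse in (i) applies to every cipher. Zhong, Alajaji and Campbell \cite{ZAC06} proved that joint coding at most doubles the exponent of separate coding, and the inequality in (ii) is a finite--blocklength form of their observation. They also found an example in which Csisz\'ar's exponent exceeds Gallager's by about $10^{-4}$. Our example shows that it can be almost twice as large. Reliability constraints in cipher systems with a noiseless key appear in \cite{Haroutunian10}, \cite{WM17}, and, together with maximal leakage, in \cite{IWK20}. Error--free perfect secrecy with non--uniform keys is studied in \cite{Ho12}. Other borrowed ideas are credited where they are used.

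Section 2 fixes the notation and defines the problem. Section 3 contains the three theorems and their proofs. Section 4 discusses some consequences and limitations.

\section{Notation Conventions and Problem Definition}

Capital letters denote random variables, lower case letters their values, and calligraphic letters their alphabets, which are finite. Logarithms are to base 2, $[a]_+\dfn\max\{a,0\}$, and $\inf\emptyset\dfn\infty$. We write $\KL$ for the divergence and $I(P_X,Q_{Y|X})$ for the mutual information across a channel $Q_{Y|X}$ with input $P_X$. Standard estimates of the method of types \cite{CK11} are used freely, and all $o(N)$ terms are uniform over types.

The model is that of \cite{Merhav06}. A memoryless source $P_U$, of full support, emits $U^N$. A memoryless channel $P_{Y|X}$ is used $n=\lambda N$ times. The transmitter holds an infinite sequence $\bK$ of fair bits, independent of $U^N$. A {\it cipher} consists of three mappings,
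\begin{equation}
X^n=g_N(\bK),\qquad W^m=f_N(U^N,\bK)\in\{0,1\}^m,\qquad V^N=h_N(W^m,Y^n),
\end{equation}
which produce the channel input, the cryptogram and the reproduction. The eavesdropper sees only $W^m$. The distortion measure $d:\calU\times\calV\to[0,d_{\max}]$ satisfies $\min_v d(u,v)=0$ for all $u$, and the error probability is
\begin{equation}
P_e\dfn\Pr\Big\{\sum_{i=1}^N d(U_i,V_i)>ND\Big\}.
\end{equation}
The rate--distortion function of a source $Q_U$ is $R(Q_U,D)$, and $R(D)\dfn R(P_U,D)$. The {\it lossless case} is that of Hamming distortion with $D=0$, where $R(Q_U,D)=H(Q_U)$.

A constraint on the normalized equivocation would allow all atypical plaintexts to be sent in the clear. We therefore constrain the maximal leakage \cite{IWK20}:
\begin{equation}
\label{leak}
\sum_{w^m}\max_{u^N}P(w^m|u^N)\le 2^{NL}.
\end{equation}
This implies $H(U^N|W^m)\ge N[H(U)-L]$. For $L=0$ it is Shannon's perfect secrecy, namely, exact independence of $W^m$ and $U^N$.

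The {\it reliability function} $E^*=E^*(D,R_c,L)$ is the supremum of $\liminf_N(-\frac1N\log P_e)$ over all sequences of ciphers that satisfy (\ref{leak}) and $\limsup_N m/N\le R_c$. We assume throughout that
\begin{equation}
\label{standing}
0\le L<R(D)\le R_c,
\end{equation}
so that a key is needed and the cryptogram is long enough to describe the source.

We shall use the following known facts. The function $R(Q_U,D)$ is jointly continuous, and the type class of $Q_U$ can be covered within distortion $ND$ by $2^{NR(Q_U,D)+o(N)}$ reproduction vectors \cite[Lemmas 7.2 and 9.1]{CK11}. For $\rho\ge0$, Gallager's functions have the variational forms \cite{CK11}
\begin{eqnarray}
E_s(\rho)&\dfn&(1+\rho)\log\sum_uP_U(u)^{\frac1{1+\rho}}
\;=\;\max_{Q_U}[\rho H(Q_U)-\KL(Q_U\|P_U)],\label{Es}\\
E_0(\rho)&\dfn&\max_{P_X}\Big\{-\log\sum_y\Big[\sum_xP_X(x)P_{Y|X}(y|x)^{\frac1{1+\rho}}\Big]^{1+\rho}\Big\}\nonumber\\
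&=&\max_{P_X}\min_{Q_{Y|X}}[\KL(Q_{Y|X}\|P_{Y|X}|P_X)+\rho I(P_X,Q_{Y|X})].\label{E0}
\end{eqnarray}
In particular, $E_s$ is convex, $E_s(0)=0$, and its slope lies in $[0,\log|\calU|]$. Let $R_\infty\dfn\lim_{\rho\to\infty}E_0(\rho)/\rho$.

Finally, let $\epsilon_J(N)$ be the least error probability of an ordinary lossless source--channel code $U^N\to X^n\to Y^n\to V^N$, and let $E_J\dfn\liminf_N(-\frac1N\log\epsilon_J(N))$. If $H(U)<\lambda C$ and $\lambda R_\infty<\log|\calU|$, then Csisz\'ar's bounds \cite{Csiszar80}, in the form of \cite[Theorem 1]{ZAC06}, read
\begin{equation}
\label{csi}
\max_{0\le\rho\le1}[\lambda T_r(\rho)-E_s(\rho)]\le E_J\le\max_{\rho\ge0}[\lambda T_{sp}(\rho)-E_s(\rho)],
\end{equation}
where $T_r$ and $T_{sp}$ are the concave hulls of $E_0$ on $[0,1]$ and on $[0,\infty)$, respectively.

\section{Main Results}

\subsection{The Reliability Function}

Let $Q=(Q_U,Q_{Y|X})$ range over all source--channel pairs in which $Q_{Y|X}$ vanishes wherever $P_{Y|X}$ does. On this compact convex set, define the continuous functions
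\begin{eqnarray}
\Delta(P_X,Q)&\dfn&\KL(Q_U\|P_U)+\lambda\KL(Q_{Y|X}\|P_{Y|X}|P_X),\\
M(P_X,Q)&\dfn&L+\lambda I(P_X,Q_{Y|X})-R(Q_U,D).
\end{eqnarray}
The first is the exponential cost of the source and the channel behaving like $Q$, and the second is the rate margin left when they do. Let
\begin{equation}
\underline{E}\dfn\max_{P_X}\min_Q\{\Delta+[M]_+\},\qquad
\overline{E}\dfn\sup_{P_X}\inf_{\{Q:\,M<0\}}\Delta,
\end{equation}
and let $F(R)\dfn\inf\{\KL(Q_U\|P_U):R(Q_U,D)>R\}$ be Marton's exponent \cite{Marton74}.

\begin{theorem}
Under assumption (\ref{standing}),
\begin{equation}
\min\{F(R_c),\underline{E}\}\le E^*\le\min\{F(R_c),\overline{E}\}.
\end{equation}
If $R(D)-L>\lambda E_0(1)$, then $\underline{E}=\overline{E}$, and the two bounds coincide.
\end{theorem}

The order of the optimizations is the point of the theorem. For direct transmission \cite{Csiszar80}, \cite{Csiszar82}, the input $P_X$ is chosen after $Q_U$. Here it is chosen first, in the upper bound as well as in the lower one.

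\medskip\noindent
{\it Proof.} We treat the converse first. Let a sequence of ciphers be given. By (\ref{leak}), there is a distribution $\mu$ such that $P(w^m|u^N)\le2^{NL}\mu(w^m)$ for all $u^N$ and $w^m$. Let $P_n$ be a most probable type of $X^n$, and let $\calA$ be the event that $X^n$ has this type. Then $P(\calA)\ge(n+1)^{-|\calX|}$. Pass to a subsequence along which $P_n$ converges to some $P_X$, and fix any $Q$ with $M(P_X,Q)<0$.

Consider the same cipher under a new measure $\tilde P$, in which the source is $Q_U$, the channel is $Q_{Y|X}$, and $\bK$ is conditioned on $\calA$ and is still independent of $U^N$. Since $\calA$ depends on $\bK$ only,
\begin{equation}
\label{dom}
\tilde P(w^m|u^N)=P(w^m|u^N,\calA)\le\frac{P(w^m|u^N)}{P(\calA)}\le(n+1)^{|\calX|}2^{NL}\mu(w^m).
\end{equation}
Let $p_N$ be the error probability under $\tilde P$. With all informations computed under $\tilde P$,
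\begin{eqnarray}
\label{chain}
NR(Q_U,D+p_Nd_{\max})&\le&I(U^N;V^N)\nonumber\\
&\le&I(U^N;W^m)+I(U^N;Y^n|W^m)\nonumber\\
&\le&I(U^N;W^m)+I(X^n;Y^n)\nonumber\\
&\le&NL+|\calX|\log(n+1)+nI(P_n,Q_{Y|X}).
\end{eqnarray}
The first three lines follow the converse in \cite{Merhav06}. They use, in turn, the rate--distortion converse, the fact that $V^N$ is a function of $(W^m,Y^n)$, and the Markov chain $(U^N,W^m)\to X^n\to Y^n$. In the last line, $I(U^N;W^m)$ is at most the expectation of $\log[\tilde P(W^m|U^N)/\mu(W^m)]$, to which (\ref{dom}) applies. The bound on $I(X^n;Y^n)$ follows from memorylessness and concavity, since the marginals of $X^n$ average to $P_n$.

Since $M(P_X,Q)<0$, (\ref{chain}) and continuity give a constant $c>0$ such that $p_N\ge c$ for all large $N$ in the subsequence. Under $\tilde P$ and given $\bK$, the log--likelihood ratio
\begin{equation}
\log\frac{d\tilde P}{dP}=\sum_{i=1}^N\log\frac{Q_U(U_i)}{P_U(U_i)}+\sum_{i=1}^n\log\frac{Q_{Y|X}(Y_i|X_i)}{P_{Y|X}(Y_i|X_i)}-\log P(\calA)
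\end{equation}
has mean $N\Delta(P_n,Q)+O(\log N)$ and variance $O(N)$. For each $\delta>0$, it is therefore at most $N[\Delta(P_X,Q)+\delta]$ with $\tilde P$--probability tending to one. Hence
\begin{equation}
P_e\ge(c-o(1))\,2^{-N[\Delta(P_X,Q)+\delta]}.
\end{equation}
As $P_X$ was fixed before $Q$ and $\delta$, this proves $E^*\le\overline{E}$.

To prove $E^*\le F(R_c)$, change only the source, to any $Q_U$ with $R(Q_U,D)>R_c$. Since $Y^n$ is independent of $U^N$, we have $I(U^N;V^N)\le I(U^N;W^m|Y^n)\le m$. So $p_N$ is again bounded away from zero, and the same change of measure gives $E^*\le\KL(Q_U\|P_U)$.

We turn to the direct part. Let $\ell=\lfloor NL\rfloor$. For every type $Q_U$ with $R(Q_U,D)\le R_c$, arrange a covering code of its type class in an array with $2^\ell$ rows and
\begin{equation}
J(Q_U)=2^{N[R(Q_U,D)-L]_++o(N)}
\end{equation}
columns, repeating entries if necessary. Label the columns of all the arrays by distinct strings of $b=N(R_c-L)+o(N)$ bits. For a label $s$, let $J_s$ be the number of columns in its array. The encrypter finds the row $j$ and the label $s$ of a vector that covers $u^N$ in the array of its type. If that type has no array, it uses a fixed pair $(j,s)$. It sends
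\begin{equation}
w^m=(j,z),\qquad z=s\oplus k^b,
\end{equation}
where $k^b$ are the first $b$ key bits. Then $m=NR_c+o(N)$. Also, $z$ is uniform given any $u^N$, so (\ref{leak}) holds.

Fix $P_X$ and types $P_n\to P_X$. The key encoder sends $x^n(k^b)$, from a codebook whose $2^b$ words are drawn independently and uniformly from the type class of $P_n$. The decoder applies Csisz\'ar's rule \cite{Csiszar80} to the codebook shifted by the cryptogram. That is, it chooses the label $s'$ that maximizes
\begin{equation}
n\hat I(x^n(z\oplus s');y^n)-\log J_{s'},
\end{equation}
where $\hat I$ is the empirical mutual information, and outputs the entry $(j,s')$.

Condition on the plaintext, the key, the transmitted codeword and $y^n$, and let $\tau$ be the score of the true label. The codewords of the other labels are still uniform over the type class. A label $s'\ne s$ therefore scores at least $\tau$ with probability at most $2^{-\tau+o(N)}/J_{s'}$. There are polynomially many arrays, so the conditional error probability is at most $2^{-[\tau]_++o(N)}$. The source type and the conditional type of $Y^n$ given $X^n$ equal $Q$ with probability at most $2^{-N\Delta(P_n,Q)}$. Thus, on the average over codebooks,
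\begin{equation}
P_e\le2^{o(N)}\Big(2^{-NF(R_c)}+\max_Q2^{-N\{\Delta(P_n,Q)+[\lambda I(P_n,Q_{Y|X})-[R(Q_U,D)-L]_+]_+\}}\Big),
\end{equation}
where the first term accounts for the types that have no array. If $R(Q_U,D)\ge L$, the expression in braces is $\Delta+[M]_+$. Otherwise, it is at least the value of $\Delta+[M]_+$ at $(P_U,Q_{Y|X})$, because $R(D)>L$. Choosing a good codebook and the best $P_X$ proves the lower bound.

Finally, suppose that $R(D)-L>\lambda E_0(1)$. Clearly $\underline{E}\le\overline{E}$. For the reverse inequality, fix $P_X$ and let $Q$ minimize $\Delta+[M]_+$. We may assume $R(Q_U,D)\ge R(D)$, since otherwise $P_U$ would do better than $Q_U$. Let $Q'$ minimize $\Delta+M$ among the pairs with the same source $Q_U$. By (\ref{E0}), $I(P_X,Q'_{Y|X})\le E_0(1)$, and so $M(P_X,Q')<0$. Both $\Delta$ and $M$ are convex on the segment from $Q$ to $Q'$, and hence $\Delta+M$ is nowhere larger on it than at $Q$. If $M(P_X,Q)>0$, we may thus replace $Q$ by a point of the segment at which $M=0$. So we may assume $M(P_X,Q)\le0$. An arbitrarily small step towards $Q'$ now makes $M$ negative, which shows that $\inf_{\{M<0\}}\Delta\le\min_Q\{\Delta+[M]_+\}$. Theorem 1 is proved. $\Box$

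\begin{corollary}
In the lossless case, let $G(\rho)\dfn\lambda E_0(\rho)+\rho L-E_s(\rho)$. Then $\underline{E}=\max_{0\le\rho\le1}G(\rho)$. If $L+\lambda R_\infty<\log|\calU|$, then also $\overline{E}=\sup_{\rho\ge0}G(\rho)$.
\end{corollary}

\noindent
{\it Proof.} In this case $\Delta$ and $M$ are convex in $Q$. By (\ref{Es}) and (\ref{E0}), $\max_{P_X}\min_Q(\Delta+\rho M)=G(\rho)$. The first claim follows from $[M]_+=\max_{0\le\rho\le1}\rho M$ and the minimax theorem. Next, (\ref{E0}) shows that every $P_X$ admits a channel $Q_{Y|X}$ with $I(P_X,Q_{Y|X})\le R_\infty$. Together with the uniform source, this channel gives $M<0$. Slater's condition thus holds, and $\inf_{\{M<0\}}\Delta=\sup_{\rho\ge0}\min_Q(\Delta+\rho M)$. Maximizing over $P_X$ gives the second claim. $\Box$

\medskip
In particular, let $L=0$ and $R_c\ge\log|\calU|$, so that $F(R_c)=\infty$. Then $E^*$ equals Gallager's exponent (\ref{gal}) if $H(U)>\lambda E_0(1)$. It does so also whenever $\lambda R_\infty<\log|\calU|$ and $G$ attains its supremum in $[0,1]$.

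\subsection{Comparison with Direct Transmission}

Let $\epsilon_K(N)$ be the least error probability of a lossless, perfectly secret cipher, with no restriction on $m$.

\begin{theorem}
Consider the lossless case with $L=0$ and $R_c\ge\log|\calU|$.
\begin{itemize}
\item[(a)] For every $N$, $\epsilon_J(N)\le\epsilon_K(N)\le2\sqrt{\epsilon_J(N)}$. Moreover, $E_J/2\le E^*\le E_J$.
\item[(b)] For every integer $a\ge3$, there are a source and a channel, with $\lambda=1$, for which $E^*\le a+1/a$ and $E_J\ge2a-5$.
\end{itemize}
Hence the constant $1/2$ in (a) cannot be improved.
\end{theorem}

\noindent
{\it Proof.} In a perfectly secret cipher, conditioning on $W^m=w^m$ changes neither the law of $U^N$ nor the channel. What remains is a source--channel code with a randomized encoder, whose error probability is at least $\epsilon_J(N)$.

For the other inequality, take an optimal source--channel code, with error probability $\epsilon=\epsilon_J(N)$. Let $\calS$ be the set of source vectors whose conditional error probability is at most $\sqrt\epsilon$. By Markov's inequality, $\Pr\{U^N\notin\calS\}\le\sqrt\epsilon$. Identify $\calS$ with a cyclic group, draw a key uniformly from $\calS$, and send it over the channel by the given code. The cryptogram is the sum of the key and $U^N$ if $U^N\in\calS$, and the key itself otherwise. It is uniform given any plaintext, and it has at most $\lceil N\log|\calU|\rceil$ bits. The receiver subtracts the decoded key, and errs with probability at most $2\sqrt\epsilon$. This proves (a).

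For (b), let the source have one symbol of probability $1-2^{-2a}$, and $2^{2a^2}$ further symbols that share the remaining probability equally. Then
\begin{equation}
E_s(\rho)=(1+\rho)\log\Big[(1-2^{-2a})^{\frac1{1+\rho}}+2^{\frac{2a^2\rho-2a}{1+\rho}}\Big],
\end{equation}
so that $E_s(\rho)\ge[2a^2\rho-2a]_+$ and $E_s(1/a)\le2$.

Let the channel have two groups of inputs, with disjoint sets of outputs. The first is an erasure channel with $2^{a^3}$ inputs and erasure probability $2^{-a}$. The second is a noiseless channel with $2^{a^2}$ inputs. Suppose that $P_X$ gives mass $\theta$ to the first group. Keeping only the erasure symbol and the outputs of the second group, the sum over $y$ in (\ref{E0}) is at least
\begin{equation}
\theta^{1+\rho}2^{-a}+(1-\theta)^{1+\rho}2^{-\rho a^2}\ge2^{-\rho-\max\{a,\rho a^2\}}.
\end{equation}
Thus $E_0(\rho)\le\max\{a,\rho a^2\}+\rho$, and in particular $R_\infty\le a^2+1<\log|\calU|$. It follows that $G(\rho)\le a+\rho$ for $\rho\le1/a$, and $G(\rho)\le2a-\rho(a^2-1)$ for $\rho\ge1/a$. By Theorem 1 and Corollary 1, $E^*\le a+1/a$. Since $G$ is negative for $\rho\ge1$, in this example $E^*$ is exactly (\ref{gal}).

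On the other hand, the uniform distribution on the first group gives $E_0(1/a^2)\ge a-1$, and that on the second group gives $E_0(1)\ge a^2$. Since $\frac1a=\frac a{a+1}\cdot\frac1{a^2}+\frac1{a+1}\cdot1$,
\begin{equation}
T_r(1/a)\ge\frac{a(a-1)+a^2}{a+1}>2a-3.
\end{equation}
Here $H(U)\le1+2a^22^{-2a}<a^2\le C$, so (\ref{csi}) applies and yields $E_J\ge T_r(1/a)-E_s(1/a)\ge2a-5$. Theorem 2 is proved. $\Box$

\subsection{Feedback}

Suppose now that the transmitter observes the channel output, so that
\begin{equation}
X_i=g_{N,i}(\bK,Y^{i-1}),\qquad W^m=f_N(U^N,\bK,Y^n).
\end{equation}
Denote the resulting reliability function by $E^*_{fb}$. As noted in \cite{Merhav06}, the output $Y^n$ can itself serve as the key. Both parties know this key exactly, but it is not uniform, and the transmitter can steer its law sequentially. Let $\calQ$ be the set of output distributions induced by all inputs $P_X$, and define
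\begin{equation}
\Phi(\rho)\dfn\max_{q\in\calQ}\Big[-\log\sum_yq(y)^{1+\rho}\Big],\qquad
\Gamma(t)\dfn\sup_{\rho\ge0}[\lambda\Phi(\rho)+\rho t-E_s(\rho)].
\end{equation}
Thus $\Phi(\rho)/\rho$ is the largest output R\'enyi entropy of order $1+\rho$. The function $\Phi$ is nondecreasing, and $0\le\Phi(\rho)\le\rho\log|\calY|$. Let $H_\infty\dfn\max_{q\in\calQ}[-\log\max_yq(y)]$.

\begin{theorem}
In the lossless case, if (\ref{standing}) holds and $L+\lambda H_\infty\ne\log|\calU|$, then
\begin{equation}
E^*_{fb}=\min\{F(R_c),\Gamma(L)\}.
\end{equation}
The exponent is unchanged if the channel inputs are required to be i.i.d.
\end{theorem}

The difficulty in the converse is that the transmitter may switch inputs according to how much randomness the channel has produced so far. Conditioning on one input type would now distort the channel law. We use the following lemma instead. It is a discrete analogue of Hopf's formula for Hamilton--Jacobi equations with convex initial data \cite{Hopf65}, and its proof uses the exponential--weights potential of sequential prediction \cite{CBL06}.

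\begin{lemma}
Fix $t\ge0$ and a positive integer $A$, and let $e_A(z)\dfn\max_{0\le\rho\le A}[\rho z-E_s(\rho)]$. Let $Y^n$ be any random vector whose conditional laws $P(\cdot|y^i)$, $0\le i<n$, all belong to $\calQ$, and let $\Lambda_i\dfn-\log P(Y^i)$. Then, uniformly over such vectors,
\begin{equation}
\bE\,2^{-Ne_A(t+\Lambda_n/N)}\ge2^{-N\Gamma(t)-O(\sqrt N\log^2N)}.
\end{equation}
\end{lemma}

\noindent
{\it Proof.} Let $\calG=\{0,1/N,2/N,\ldots,A\}$, $\eta=N^{-1/2}$ and $\beta=\eta^{-1}\log|\calG|+\log|\calU|$. Define
\begin{equation}
\psi_i(\rho)=\rho(Nt+\Lambda_i)+(n-i)\Phi(\rho)-NE_s(\rho),\qquad
S_i=\frac1\eta\log\sum_{\rho\in\calG}2^{\eta\psi_i(\rho)}.
\end{equation}
Rounding $\rho$ up to the grid does not decrease the first two terms of $\psi_i$, and it increases $NE_s$ by at most $\log|\calU|$. Therefore
\begin{equation}
\label{soft}
\max_{[0,A]}\psi_i-\log|\calU|\le S_i\le\max_{[0,A]}\psi_i+\beta.
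\end{equation}

Fix $i<n$ and condition on $Y^i$. Let $\pi$ be the distribution on $\calG$ proportional to $2^{\eta\psi_i}$. Write $\langle\cdot\rangle$ for averages under $\pi$, and let $\bar\rho=\langle\rho\rangle$. Since $\langle\psi_i\rangle=S_i-H(\pi)/\eta$, (\ref{soft}) gives $\langle\psi_i\rangle\ge\psi_i(\bar\rho)-\beta$. In this inequality the linear terms cancel, and $\langle E_s\rangle\ge E_s(\bar\rho)$ by convexity. Hence
\begin{equation}
\label{key}
\langle\Phi\rangle\ge\Phi(\bar\rho)-\frac\beta{n-i}.
\end{equation}

Let $q\in\calQ$ be the conditional law of $Y_{i+1}$. Put $\xi(y)=-\log q(y)$ and $\sigma(y)=A^2[\xi(y)+\log|\calY|]^2$. If $Y_{i+1}=y$, then
\begin{eqnarray}
S_{i+1}-S_i&=&\eta^{-1}\log\big\langle2^{\eta[\rho\xi(y)-\Phi(\rho)]}\big\rangle\nonumber\\
&\le&\bar\rho\,\xi(y)-\langle\Phi\rangle+\eta\sigma(y)\nonumber\\
&\le&\bar\rho\,\xi(y)-\Phi(\bar\rho)+\frac\beta{n-i}+\eta\sigma(y).
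\end{eqnarray}
The second line is Hoeffding's lemma, applied to a variable whose range has length at most $\sqrt{\sigma(y)}$, and the third is (\ref{key}).

Let $\zeta=\sum_yq(y)^{1+\bar\rho}$ and $\tilde q=q^{1+\bar\rho}/\zeta$. Then $\zeta\ge2^{-\Phi(\bar\rho)}\ge|\calY|^{-A}$, and so $\tilde q\le|\calY|^Aq$. As $x\log^2x$ is bounded on $(0,1]$, we get $\sum_y\tilde q(y)\sigma(y)\le c$ for a constant $c$ that depends only on $A$ and $|\calY|$. By Jensen's inequality,
\begin{equation}
\bE\big[2^{-(S_{i+1}-S_i)}\big|Y^i\big]\ge2^{-\beta/(n-i)}\,2^{\Phi(\bar\rho)}\zeta\sum_y\tilde q(y)2^{-\eta\sigma(y)}\ge2^{-\beta/(n-i)-c\eta}.
\end{equation}
Iterating over $i$ gives $\bE\,2^{-S_n}\ge2^{-S_0-\beta(1+\ln n)-c\eta n}$. By (\ref{soft}), $S_0\le N\Gamma(t)+\beta$ and $S_n\ge Ne_A(t+\Lambda_n/N)-\log|\calU|$. Since $\beta=O(\sqrt N\log N)$, the lemma follows. $\Box$

\medskip\noindent
{\it Proof of Theorem 3.} Again, the converse comes first. The output $Y^n$ is still independent of $U^N$, so the bound $F(R_c)$ follows as in Theorem 1. We have $\rho H_\infty\le\Phi(\rho)\le(1+\rho)H_\infty$, and $E_s(\rho)-\rho\log|\calU|$ is bounded. If $L+\lambda H_\infty>\log|\calU|$, then $\Gamma(L)=\infty$ and there is nothing more to prove. Otherwise, the convex function $\Gamma$ is finite in a neighborhood of $L$, and hence continuous at $L$.

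For each source type class $T$, let $\calB_T=\{y^n:P(y^n)\ge2^{NL+1}/|T|\}$. These are the keys that are too probable to protect $T$ (cf.\ the error--free bound in \cite{Ho12}). Indeed,
\begin{eqnarray}
\Pr\{V^N=U^N\in T,\ Y^n\in\calB_T\}&\le&\sum_{y^n\in\calB_T}\sum_{w^m}\frac{P(T)}{|T|}\max_{u^N}P(w^m|u^N)\nonumber\\
&\le&|\calB_T|\,2^{NL}\frac{P(T)}{|T|}\nonumber\\
&\le&\tfrac12P(T)P(\calB_T).
\end{eqnarray}
The first line holds because each pair $(w^m,y^n)$ is decoded to a single plaintext. The second is (\ref{leak}), and the third follows from the definition of $\calB_T$. Since $U^N$ and $Y^n$ are independent,
\begin{equation}
\label{count}
P_e\ge\tfrac12\sum_TP(T)P(\calB_T).
\end{equation}

Take a small $\delta>0$, let $t=L+2\delta$, and choose an integer $A$ with $A\delta>\Gamma(t)$. Let $Z=t+\Lambda_n/N$. By (\ref{Es}) and the minimax theorem,
\begin{equation}
e_A(Z)=\min_{Q_U}\{\KL(Q_U\|P_U)+A[Z-H(Q_U)]_+\}.
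\end{equation}
If $e_A(Z)<A\delta$, the minimizer satisfies $H(Q_U)>L+\delta+\Lambda_n/N$ and $\KL(Q_U\|P_U)\le e_A(Z)$. For large $N$, the class $T$ of a type nearest to $Q_U$ then satisfies $Y^n\in\calB_T$ and $P(T)\ge2^{-Ne_A(Z)-o(N)}$. Thus, in all cases,
\begin{equation}
2^{-Ne_A(Z)}\le2^{-NA\delta}+2^{o(N)}\sum_TP(T)\,1\{Y^n\in\calB_T\}.
\end{equation}
Under any feedback strategy, the conditional laws of $Y^n$ are mixtures of the rows of $P_{Y|X}$, so Lemma 1 applies. Taking expectations and using (\ref{count}),
\begin{equation}
2^{-N\Gamma(t)-o(N)}\le2^{-NA\delta}+2^{o(N)}P_e.
\end{equation}
The first term on the right is negligible, so $E^*_{fb}\le\Gamma(L+2\delta)$. Letting $\delta\to0$ completes the converse.

For the direct part, fix $\rho>0$ and use i.i.d.\ inputs whose output law attains $\Phi(\rho)$. Then $\sum_{y^n}P(y^n)^{1+\rho}=2^{-n\Phi(\rho)}$. Number the plaintexts $r=0,1,\ldots$ in order of nondecreasing empirical entropy $\hat H$, so that $r<(N+1)^{|\calU|}2^{N\hat H}$. Let $\ell=\lfloor NL\rfloor$ and $b=\lceil NR_c+|\calU|\log(N+1)\rceil-\ell$, and write $r=s2^\ell+j$ with $0\le j<2^\ell$. If $s\ge2^b$, replace $s$ by $0$. This overflow requires $\hat H>R_c$, so its probability is at most $2^{-NF(R_c)+o(N)}$. Let $\phi(s)\in[0,1)$ be the bit reversal of $s$: if $s=\sum_{i\ge0}s_i2^i$, then $\phi(s)=\sum_{i\ge0}s_i2^{-i-1}$.

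As in the interval algorithm \cite{HH97}, partition $[0,1)$ into intervals of lengths $P(y^n)$. Using fresh key bits, the encrypter draws a uniform point in the interval of $Y^n$ and rounds it down to a multiple $\Theta$ of $2^{-b-1}$. Then $\Theta$ is exactly uniform over these multiples and is independent of $U^N$. The cryptogram is
\begin{equation}
w^m=(j,z),\qquad z=\Theta+\phi(s)\bmod1.
\end{equation}
It has $NR_c+o(N)$ bits and satisfies (\ref{leak}). The decoder chooses the smallest $s'\in\{0,\ldots,2^b-1\}$ for which $z-\phi(s')\bmod1$ is a possible value of $\Theta$ given $Y^n$.

The true $s$ passes this test. Suppose that some $s'<s$ passes it too, and let $\gamma$ be the circular distance between $\phi(s)$ and $\phi(s')$. Then $\gamma\le P(Y^n)+2^{-b-1}$. If $s$ has $\nu\le b$ binary digits, then $\phi(s)$ and $\phi(s')$ are distinct multiples of $2^{-\nu}$, so $\gamma\ge2^{-\nu}\ge\max\{2^{-b},1/(2s)\}$. It follows that $P(Y^n)\ge\gamma/2\ge1/(4s)$. By Markov's inequality, independence and (\ref{Es}), the probability of this event is at most
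\begin{equation}
4^\rho\,\bE[s^\rho]\sum_{y^n}P(y^n)^{1+\rho}\le2^{-N[\lambda\Phi(\rho)+\rho L-E_s(\rho)]+o(N)}.
\end{equation}
Taking the supremum over $\rho$ proves Theorem 3. $\Box$

\section{Discussion}

In the first two subsections below, we consider the lossless case without feedback, with $L=0$ and $R_c\ge\log|\calU|$.

\subsection{Decoding the Key Separately}

Suppose that $H(U)>\lambda E_0(1)$, and let $E_r(R,P_X)$ be the constant--composition random coding exponent of the channel. If the key has rate $R\ge H(U)$ and is decoded from $Y^n$ alone, as in \cite{Merhav06}, the exponent is the smaller of $F(R)$ and $\lambda\max_{P_X}E_r(R/\lambda,P_X)$. Suppose that these two curves meet at a rate $R_1<\log|\calU|$ and a height $\tau>0$, so that $\tau$ is the best exponent of that scheme.

The usual comparison of joint and separate coding \cite{Csiszar80}, \cite{ZAC06} then works with a single input distribution. Take $P_X$ optimal at $R_1$, and consider
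\begin{equation}
\KL(Q_U\|P_U)+\lambda E_r(H(Q_U)/\lambda,P_X).
\end{equation}
The first term exceeds $\tau$ if $H(Q_U)>R_1$, and the second does if $H(Q_U)<R_1$. At $H(Q_U)=R_1$, the second equals $\tau$ and the first is positive. By compactness, $E^*>\tau$. In this situation, using the cryptogram to decode the key gives a strict gain.

\subsection{Key Encoders that See the Plaintext}

It is shown in \cite[Section 4.3]{Merhav06} that letting $g_N$ depend on $U^N$ does not improve the tradeoff between distortion and equivocation. For this wider class, the exponent under perfect secrecy is exactly $E_J$. The first inequality of Theorem 2(a) holds with the same proof, and direct transmission with a constant cryptogram attains it. By Theorem 2(b), access to the plaintext can therefore nearly double the exponent.

The example shows why. Its erasure component carries rare, high--entropy plaintexts, but it fails with probability about $2^{-aN}$ even on common ones. Its noiseless component never fails on common plaintexts, but it cannot carry the rare ones. Direct transmission picks the component that suits the plaintext, whereas a key encoder must pick in advance.

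In contrast, suppose that $E_0$ is concave, as it is for symmetric channels, that the assumptions of (\ref{csi}) hold, and that $G$ attains its supremum in $[0,1]$. Then Corollary 1 and (\ref{csi}) give $E^*=E_J$, and the key can be sent in advance with no loss in exponent.

\subsection{Remaining Cases}

Without feedback, the bounds of Theorem 1 may differ at low rates. For a uniform source, a one--time pad shows that $\epsilon_K(N)=\epsilon_J(N)$, which is the least error probability of a channel code. Closing the gap in general would therefore require the reliability function of the channel below its critical rate. With feedback, we have not treated lossy reconstruction, and at the boundary $L+\lambda H_\infty=\log|\calU|$ we have proved only the direct part of Theorem 3.

\begin{thebibliography}{99}

\bibitem{CBL06} N.~Cesa-Bianchi and G.~Lugosi, {\it Prediction, Learning, and Games}, Cambridge University Press, 2006.

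\bibitem{Csiszar80} I.~Csisz\'ar, ``Joint source--channel error exponent,'' {\it Problems of Control and Information Theory}, vol.~9, pp.~315--328, 1980.

\bibitem{Csiszar82} I.~Csisz\'ar, ``On the error exponent of source--channel transmission with a distortion threshold,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~28, 1982.

\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{Gallager68} R.~G.~Gallager, {\it Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{HH97} T.~S.~Han and M.~Hoshi, ``Interval algorithm for random number generation,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~43, 1997.

\bibitem{Haroutunian10} E.~Haroutunian, ``On the Shannon cipher system with a wiretapper guessing subject to distortion and reliability requirements,'' arXiv:1008.0961, 2010.

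\bibitem{Ho12} S.-W.~Ho, T.~H.~Chan, A.~Grant and C.~Uduwerelle, ``Error free perfect secrecy systems,'' arXiv:1207.1860, 2012.

\bibitem{Hopf65} E.~Hopf, ``Generalized solutions of non--linear equations of first order,'' {\it J.\ Math.\ Mech.}, vol.~14, 1965.

\bibitem{IWK20} I.~Issa, A.~B.~Wagner and S.~Kamath, ``An operational approach to information leakage,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~66, 2020.

\bibitem{Marton74} K.~Marton, ``Error exponent for source coding with a fidelity criterion,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~20, 1974.

\bibitem{Merhav06} N.~Merhav, ``On the Shannon cipher system with a capacity--limited key--distribution channel,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~52, 2006; arXiv:cs/0505012.

\bibitem{Shannon49} C.~E.~Shannon, ``Communication theory of secrecy systems,'' {\it Bell Syst.\ Tech.\ J.}, vol.~28, pp.~656--715, 1949.

\bibitem{Tauste14} A.~Tauste Campo, G.~Vazquez-Vilar, A.~Guill\'en i F\`abregas, T.~Koch and A.~Martinez, ``A derivation of the source--channel error exponent using non--identical product distributions,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~60, 2014; arXiv:1303.6249.

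\bibitem{WM17} N.~Weinberger and N.~Merhav, ``A large deviations approach to secure lossy compression,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~63, 2017; arXiv:1504.05756.

\bibitem{Yamamoto97} H.~Yamamoto, ``Rate--distortion theory for the Shannon cipher system,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~43, 1997.

\bibitem{ZAC06} Y.~Zhong, F.~Alajaji and L.~L.~Campbell, ``On the joint source--channel coding error exponent for discrete memoryless systems: computation and comparison with separate coding,'' arXiv:cs/0601006, 2006.

\end{thebibliography}
\end{document}
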